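\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hg}{\hat\nabla\Phi}

\title{A Short Convergence Proof for Momentum-Based\\ Federated Bilevel Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao (2022) gave convergence rates with linear speedup for two momentum-based federated bilevel algorithms. We give a short, self-contained proof of these rates. Within a communication round, the disagreement between local momenta equals a martingale plus a small remainder, so it is bounded by the sampling noise alone. Together with one deterministic descent inequality, this handles both algorithms, with fixed or decaying learning rates for the variance-reduced one. We recover Gao's three theorems with equal or smaller constants. The theorem with the fastest rate is obtained as stated. The other two are obtained after correcting misprints, and we show that their printed forms are false.
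\end{abstract}

\section{Introduction}
In hyperparameter tuning and meta-learning, the objective depends on the solution of a second optimization problem. When the data are held by $K$ devices, this leads to the \emph{federated bilevel optimization problem}
\begin{equation}\label{problem}
\min_x\ \Phi(x)=\frac1K\sum_{k=1}^K f^{(k)}(x,y^*(x)),\qquad
y^*(x)=\arg\min_y\frac1K\sum_{k=1}^K g^{(k)}(x,y).
\end{equation}
We work in the homogeneous setting of Gao \cite{gao}. All devices sample from the same distributions, so $f^{(k)}=f=\E f(\cdot\,;\xi)$ and $g^{(k)}=g=\E g(\cdot\,;\zeta)$.

Gao proposed two algorithms in which the devices take $p$ local steps between communications. LocalBSGM uses moving-average momentum and has rate $O((KT)^{-1/2})$ after $T$ iterations. LocalBSGVRM uses variance-reduced momentum and has rate $O((KT)^{-2/3})$, with an extra logarithm when the learning rate decays. These are Theorems 1, 2 and 3 of \cite{gao}.

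Proofs of such rates tend to be long. Every variable has its own estimation error, parameter disagreement and momentum disagreement. Each of these gets a recursive inequality involving the others, and the inequalities are then balanced in a potential function. We show that most of this can be avoided for Gao's theorems.

\subsection{Contribution}
Our proof rests on three observations.
\begin{itemize}
\item \emph{The two levels can be treated as one.} After the lower-level gradient is rescaled, a single deterministic inequality describes a step in $(x,y)$ along an arbitrary direction (Lemma~\ref{lem:descent}). The bilevel structure plays no further role.
\item \emph{The disagreement has an explicit formula.} Within a round we solve the momentum recursion before taking any norms. The result is a martingale plus a remainder, which is small for LocalBSGM and telescopes for LocalBSGVRM. One triangle inequality then bounds the disagreement by the noise, for both algorithms (Lemma~\ref{lem:drift}).
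\item \emph{One scalar closes the variance-reduced analysis.} The estimation error and the disagreement are driven by the same noise sequence. Its weighted sum of squares bounds both, and is in turn controlled by the descent inequality. The resulting bound has no term involving $p$, and it covers fixed and decaying learning rates together.
\end{itemize}
Appendix~\ref{app:proofs} contains the whole proof, including the hypergradient estimates. Table~\ref{tab:rates} lists the resulting complexities.

Appendix~\ref{app:compare} checks that Gao's hypotheses imply ours and that our bounds are at most Gao's, term by term. Theorem 2 of \cite{gao} follows as stated. In each of Theorems 1 and 3 of \cite{gao}, one $\sigma^2$ has to be read as the hypergradient variance $G^2$. In Theorem 3, one $L_1^2$ also has to be read as $L_1\tilde L$, as in the other two theorems. The same appendix gives counterexamples to these two printed statements.

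\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
\toprule
Method & Oracle calls per device & Rounds in \cite{gao} & Rounds here\\
\midrule
LocalBSGM & $O(K^{-1}\epsilon^{-2})$ & $O(\epsilon^{-3/2})$ & $O(K^{1/3}\epsilon^{-1})$\\
LocalBSGVRM, fixed rate & $O(K^{-1}\epsilon^{-3/2})$ & $O(\epsilon^{-1})$ & $O(\epsilon^{-1})$\\
LocalBSGVRM, decaying rate & $\tilde O(K^{-1}\epsilon^{-3/2})$ & $\tilde O(\epsilon^{-1})$ & $\tilde O(\epsilon^{-1})$\\
\bottomrule
\end{tabular}
\caption{Cost of reaching accuracy $\epsilon$ in the regime $K=O(\epsilon^{-1/2})$ of \cite{gao}. An oracle call uses $O(\log(1/\epsilon))$ Hessian-vector products.}
\label{tab:rates}
\end{table}

\section{Related Work}
\subsection{Stochastic Bilevel Optimization}
The Neumann-series hypergradient and its basic estimates come from \cite{ghadimi,ji,yang}. Our Lemma~\ref{lem:oracle} reproves them for completeness. Combining descent of $\Phi$ with contraction of $y-y^*(x)$ is standard \cite{hong,chen,yang}, and Lemma~\ref{lem:descent} is a compact form of that argument. The error recursion for a moving average goes back at least to \cite{wang} and was applied to bilevel problems in \cite{guo}. The variance-reduced estimator, and the device of dividing its squared error by the previous learning rate, are due to \cite{storm}. Bounding a feedback loop by a fraction of itself is the small-gain principle, which \cite{smallgain} applied to deterministic bilevel problems.

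\subsection{Federated Learning}
We follow the averaged iterate, as in \cite{stich}. Local momentum was analyzed by unrolling in \cite{yu}. For convex Local SGD on identical data, \cite{khaled} bounded the disagreement by the variance alone, and Lemma~\ref{lem:drift} is a statement of the same kind for momentum methods. STEM \cite{stem} is the single-level predecessor of LocalBSGVRM, and we take from it the error variable $m_t$ used in the proof of Theorem~\ref{thm:vr}. For heterogeneous bilevel problems, SimFBO \cite{simfbo} needs $O(\epsilon^{-1})$ rounds without variance reduction. Hence the gain in the first row of Table~\ref{tab:rates} concerns LocalBSGM only.

The arXiv version of \cite{gao} available to us omits its appendix. The closest proofs that we know are those of \cite{stem,fedbioacc,zhang}. The analysis of FedBiOAcc \cite{fedbioacc} reaches the same rate as LocalBSGVRM with a six-term potential, five error lemmas and five drift lemmas. The analysis of a first-order method in \cite{zhang} uses a nine-term potential, and a disagreement bound involving the averaged momenta that must be fed back into it. Our potential has two terms and contains no estimation error, and there is one drift lemma. Those papers treat other algorithms and allow heterogeneous data, and we do not reprove their results. Our drift lemma uses the homogeneity assumed in \cite{gao}.

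\section{Preliminaries}
We write $z=(x,y)$, and $|\cdot|$ denotes the Euclidean or operator norm.

\paragraph{Stochastic Hypergradient.}
Fix an integer $Q\ge1$ and $0<\theta<1/L_1$, with $L_1$ as below. For independent samples $\hat\xi=(\xi,\zeta_0,\dots,\zeta_Q)$, let
\begin{equation}
\begin{aligned}
\hg(z;\hat\xi)&=\nabla_xf(z;\xi)-\nabla^2_{xy}g(z;\zeta_0)\,\hat H\,\nabla_yf(z;\xi),\\
\hat H&=\theta\sum_{i=0}^{Q}\ \prod_{j=Q-i+1}^{Q}\big(I-\theta\nabla^2_{yy}g(z;\zeta_j)\big).
\end{aligned}
\end{equation}

\paragraph{Assumptions.}
The assumptions are those of \cite{gao}. As there, $\Phi_*=\inf\Phi$ is finite, and samples are independent across devices and iterations.
\begin{assumption}\label{a1}
Each $g(x,\cdot\,;\zeta)$ is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}\label{a2}
The maps $f(\cdot\,;\xi)$, $\nabla f(\cdot\,;\xi)$, $\nabla g(\cdot\,;\zeta)$, $\nabla^2_{xy}g(\cdot\,;\zeta)$, $\nabla^2_{yy}g(\cdot\,;\zeta)$ are Lipschitz with constants $L_0$, $L_1$, $L_1$, $L_{21}$, $L_{22}$, respectively.
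\end{assumption}
\begin{assumption}\label{a3}
For all $z$, $\E|\nabla g(z;\zeta)-\nabla g(z)|^2\le\sigma^2$.
\end{assumption}
Put $\kappa=L_1/\mu\ge1$ and
\begin{align*}
\tilde L&=L_1+\frac{L_1^2+L_0L_{21}}{\mu}+\frac{L_0L_1L_{22}}{\mu^2},\qquad
L_\Phi=(1+\kappa)\tilde L,\qquad \Delta_Q=\kappa L_0(1-\theta\mu)^{Q+1},\\
\hat L^2&=2L_1^2+\theta^2(Q+1)^2\big(4L_0^2L_{21}^2+8L_1^4+2\theta^2Q^2L_0^2L_1^2L_{22}^2\big),\\
G^2&=2L_0^2+12\theta^2L_0^2L_1^2(Q+1)^2+4\theta^4L_0^2L_1^2(Q+2)(Q+1)^2\sigma^2 .
\end{align*}
These are the constants of \cite{gao}.\footnote{There the formula for $G^2$ is labelled $G$, and the expansion of $L_\Phi$ is printed with $L_{21}L_0^2$ for $L_{21}L_0$ and with $L_{12}$ for $L_{21}$.}

\begin{lemma}\label{lem:oracle}
Under Assumptions~\ref{a1} and \ref{a2}:
\begin{enumerate}
\item[(i)] $\hg(\cdot\,;\hat\xi)$ is $\min\{\hat L,\tilde L\}$-Lipschitz and bounded by $\min\{G,(1+\kappa)L_0\}$;
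\item[(ii)] $y^*$ is $\kappa$-Lipschitz and $\nabla\Phi$ is $L_\Phi$-Lipschitz;
\item[(iii)] $|\E\hg(z;\hat\xi)-\nabla\Phi(x)|\le\tilde L|y-y^*(x)|+\Delta_Q$.
\end{enumerate}
\end{lemma}
We use $G^2$ only as a variance bound for $\hg$, and $\hat L$ only as a Lipschitz constant for it with $\hat L^2\ge2L_1^2$. So all results also hold with $\hat L$ replaced by $\tilde L$ and $G$ by $(1+\kappa)L_0$. We make this replacement when stating $O(\cdot)$ rates, so that the hidden constants do not depend on $Q$.

\section{Momentum-Based Algorithms for Federated Bilevel Optimization Problems}
Let $\lambda=6\tilde L/\mu$. We stack the two stochastic gradients, and the upper and lower momenta $u,v$ of \cite{gao}, as
\[
F(z;\omega)=\big(\hg(z;\hat\xi),\ \lambda\nabla_yg(z;\zeta)\big),\qquad F(z)=\E F(z;\omega),\qquad w=(u,\lambda v),
\]
where $\omega=(\hat\xi,\zeta)$. For hyperparameters $\alpha,\beta,\rho_1,\rho_2>0$, put
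\[
A=\operatorname{diag}(\alpha I,\beta I),\qquad a=\max\{\alpha,\beta\},\qquad r=\rho_2/\lambda,\qquad R=\operatorname{diag}(\rho_1I,rI).
\]
Since $Rw=(\rho_1u,\rho_2v)$, the factor $\lambda$ does not affect the iterates. Algorithm~\ref{alg} states both methods in this notation. A bar denotes the average over devices.

\begin{algorithm}[h]
\caption{LocalBSGM and LocalBSGVRM \cite{gao}, on each device (index $k$ omitted)}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE common $z_0$, period $p$, learning rates $\eta_t$, initial batch size $B$ ($B=1$ for LocalBSGM).
\FOR{$t=0,1,2,\dots$}
\STATE If $t=0$, let $w_0$ be the mean of $B$ independent samples of $F(z_0;\omega)$.
\STATE If $t>0$, draw $\omega_t$ and compute $w_t$ by \eqref{ma} or \eqref{vr}.
\STATE Set $z_{t+1}=z_t-\eta_tRw_t$.
\STATE If $p$ divides $t+1$, replace $z_{t+1}$ by $\bar z_{t+1}$, and use $\bar w_t$ in place of $w_t$ in the next iteration.
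\ENDFOR
\end{algorithmic}
\end{algorithm}

The pseudocode of \cite{gao} gives the averaged momentum the index $t+1$, before $w_{t+1}$ has been computed. Line 5 averages the latest momentum. Our proof also covers the reading in which $w_{t+1}$ is averaged right after line 3 of the next iteration.

We bound the same quantity as \cite{gao}:
\[
\cE_T=\frac1T\sum_{t=0}^{T-1}\E\cM(\bar z_t),\qquad \cM(z)=|\nabla\Phi(x)|^2+\tilde L^2|y-y^*(x)|^2 .
\]
The bounds are expressed through
\begin{gather*}
V(z)=\frac{2(\Phi(x)-\Phi_*)}{\rho_1}+\frac{10\tilde L^2}{\mu\rho_2}|y-y^*(x)|^2,\qquad C=\frac{3\tilde L^2}{\mu L_1\rho_2^2},\\
S_i=\alpha^iG^2+\beta^i\lambda^2\sigma^2,\qquad D_i=\alpha^i\hat L^2+\beta^i\lambda^2L_1^2,\qquad \ell=r\sqrt{D_0}.
\end{gather*}
Thus $A^{i/2}F(\cdot\,;\omega)$ has variance at most $S_i$ and is $\sqrt{D_i}$-Lipschitz. Both theorems require
\begin{equation}\label{steps}
\rho_1\le\frac{3\mu^2\rho_2}{50L_1\tilde L},\qquad \rho_2\eta_t\le\frac1{6L_1}.
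\end{equation}

\subsection{Local Bilevel Stochastic Gradient Descent with Momentum}
LocalBSGM uses a fixed learning rate $\eta_t=\eta$ and the moving average
\begin{equation}\label{ma}
w_t=(I-\eta A)w_{t-1}+\eta AF(z_t;\omega_t).
\end{equation}

\begin{theorem}\label{thm:ma}
Let Assumptions~\ref{a1}--\ref{a3} and \eqref{steps} hold. If $a\eta\le1$, $4D_{-2}\le C$ and $p^2\eta^2a\rho_2\hat L\le1/8$, then LocalBSGM satisfies
\begin{equation}\label{bound1}
\cE_T\le\frac{V(z_0)}{\eta T}+\frac{3S_{-1}}{\eta T}+\frac{2\eta S_1}{K}+4\Delta_Q^2+4\ell^2p^3\eta^4S_2 .
\end{equation}
\end{theorem}

In the $O(\cdot)$ rates below, $\theta$ is fixed and $Q=\lceil\log(2KT)/(\theta\mu)\rceil$. The numbers $\rho_2$, $\rho_1$ and $c$ are sufficiently small positive constants, chosen in this order and independent of $K$ and $T$.

\begin{corollary}\label{cor:ma}
With $\alpha,\beta$ constant, $\eta=c\sqrt{K/T}$ and $1\le p\le T^{1/2}K^{-5/6}$, LocalBSGM has $\cE_T=O((KT)^{-1/2})$.
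\end{corollary}

\begin{remark}
Accuracy $\epsilon$ takes $T=O(K^{-1}\epsilon^{-2})$ iterations, which is linear speedup. The range of $p$ contains the range $1\le p\le T^{1/4}K^{-3/4}$ of \cite{gao}. Its largest value gives $T/p=O(K^{1/3}\epsilon^{-1})$ rounds.
\end{remark}

\subsection{Local Bilevel Stochastic Gradient Descent with Momentum-Based Variance Reduction}
LocalBSGVRM uses the estimator of \cite{storm}:
\begin{equation}\label{vr}
w_t=(I-\eta_{t-1}^2A)\big(w_{t-1}-F(z_{t-1};\omega_t)\big)+F(z_t;\omega_t).
\end{equation}

\begin{theorem}\label{thm:vr}
Let Assumptions~\ref{a1}--\ref{a3} and \eqref{steps} hold. Suppose that $4D_{-1}\le KC$ and that the deterministic learning rates satisfy
\begin{equation}\label{vrcond}
p\eta_0\rho_2\hat L\le\frac18,\qquad p^2\eta_0^2aK\le\frac14,\qquad
0\le\frac1{\eta_t}-\frac1{\eta_{t-1}}\le\frac{\min\{\alpha,\beta\}\,\eta_t}4\quad(t\ge1).
\end{equation}
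Then LocalBSGVRM satisfies
\begin{equation}\label{bound2}
\sum_{t<T}\eta_t\E\cM(\bar z_t)\le V(z_0)+\frac{2S_{-1}}{KB\eta_0}+\frac{4S_1}K\sum_{t<T}\eta_t^3+4\Delta_Q^2\sum_{t<T}\eta_t .
\end{equation}
\end{theorem}

\begin{corollary}[Fixed learning rate]\label{cor:fixed}
If $\eta_t=\eta$ in Theorem~\ref{thm:vr}, then
\begin{equation}\label{boundfixed}
\cE_T\le\frac{V(z_0)}{\eta T}+\frac{2S_{-1}}{KB\eta^2T}+\frac{4\eta^2S_1}K+4\Delta_Q^2 .
\end{equation}
With $\alpha=\beta=1/K$, $\eta=cK^{2/3}T^{-1/3}$ and $1\le p\le T^{1/3}K^{-2/3}\le B$, this is $O((KT)^{-2/3})$.
\end{corollary}

\begin{corollary}[Decaying learning rate]\label{cor:decay}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $\rho_1$ satisfy \eqref{steps}, and take
\[
\alpha=\beta=\frac{\hat L^2}{K}+\frac{\hat L^2}{3pK^2},\quad
\eta_t=\frac1{\hat L}\min\Big\{\frac1{200p},\frac{K^{2/3}}{(t+2)^{1/3}}\Big\},\quad
\rho_2\le\min\Big\{\frac{15\mu}{1174},\frac1{6L_1},10\Big\}.
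\]
Then, with $\Gamma=200p/T+(KT)^{-2/3}$,
\begin{equation}\label{bounddecay}
\cE_T\le\Gamma\Big(\hat LV(z_0)+\frac{400pS_0}{B}+6S_0\log(T+1)\Big)+6\Delta_Q^2 .
\end{equation}
For $1\le p\le T^{1/3}K^{-2/3}$ and $B\ge p$, this is $O((KT)^{-2/3}\log(T+1))$.
\end{corollary}

\begin{remark}
With $p$ and $B$ of order $T^{1/3}K^{-2/3}$, accuracy $\epsilon$ takes $O(K^{-1}\epsilon^{-3/2})$ oracle calls per device and $O(\epsilon^{-1})$ rounds. The decaying rate adds logarithmic factors.
\end{remark}

\section{Conclusion}
Gao's rates follow from one descent inequality and one bound on the disagreement between devices. The latter comes from solving the momentum recursion within a round before estimating it. The same argument allows a longer communication period for LocalBSGM and removes the period from the bound for LocalBSGVRM with a fixed learning rate.

\appendix
\section{Proofs}\label{app:proofs}

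\subsection{Proof of Lemma~\ref{lem:oracle}}
Each factor in $\hat H$ has norm at most $1-\theta\mu$ and is $\theta L_{22}$-Lipschitz. Hence $|\hat H|\le b_0$ and $\hat H$ is $L_{22}b_1$-Lipschitz, where
\[
b_0=\theta\sum_{i=0}^Q(1-\theta\mu)^i\le\min\Big\{\frac1\mu,\theta(Q+1)\Big\},\quad
b_1=\theta^2\sum_{i=1}^Qi(1-\theta\mu)^{i-1}\le\min\Big\{\frac1{\mu^2},\frac{\theta^2Q(Q+1)}2\Big\}.
\]
So $\hg$ is bounded by $L_0+L_0L_1b_0$ and has Lipschitz constant $L_1+L_0L_{21}b_0+L_1^2b_0+L_0L_1L_{22}b_1$. The first entries of the minima give $(1+\kappa)L_0$ and $\tilde L$. The second entries give $G$ and $\hat L$, by Cauchy--Schwarz with weights $(\frac12,\frac12)$ and $(\frac12,\frac14,\frac18,\frac18)$. This proves (i).

Let $H=\nabla^2_{yy}g(z)$ and $J(z)=\nabla_xf-\nabla^2_{xy}g\,H^{-1}\nabla_yf$. Independence gives $\E\hat H=H^{-1}-H^{-1}(I-\theta H)^{Q+1}$, and then $|\E\hg-J|\le\Delta_Q$. Letting $Q\to\infty$ in (i) shows that $J$ is $\tilde L$-Lipschitz. Implicit differentiation of $\nabla_yg(x,y^*(x))=0$ gives $|\nabla y^*|\le\kappa$ and $\nabla\Phi(x)=J(x,y^*(x))$. Parts (ii) and (iii) follow. \qed

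\subsection{One Step of Descent}
\begin{lemma}\label{lem:descent}
Let $\rho_1,\rho_2,\eta$ satisfy \eqref{steps}. For any $z$ and $w$, the point $z^+=z-\eta Rw$ satisfies
\[
\cM(z)+\frac{C|z^+-z|^2}{\eta^2}\le\frac{V(z)-V(z^+)}\eta+2|w-F(z)|^2+4\Delta_Q^2 .
\]
\end{lemma}
\begin{proof}
Write $w=(u,\lambda v)$, $w-F(z)=(e_x,e_y)$, $d=y-y^*(x)$ and $q=\nabla_yg(z)$. By \eqref{steps}, $\rho_1\eta L_\Phi\le1/50$. Smoothness of $\Phi$ and Lemma~\ref{lem:oracle}(iii) give
\begin{align}
\frac{2(\Phi(x^+)-\Phi(x))}{\rho_1\eta}
&\le-|\nabla\Phi(x)|^2-\tfrac12|u|^2+|u-\nabla\Phi(x)|^2\notag\\
&\le-|\nabla\Phi(x)|^2-\tfrac12|u|^2+2|e_x|^2+4\tilde L^2|d|^2+4\Delta_Q^2.\label{d1}
\end{align}
Put $s=\rho_2\eta$. Then $d^+:=y^+-y^*(x^+)=d-s(q+b)$, where $b=v-q+(y^*(x^+)-y^*(x))/s$. By Lemma~\ref{lem:oracle}(ii) and \eqref{steps}, $\frac{\tilde L}\mu|b|\le\frac16|e_y|+\frac3{50}|u|$. Strong convexity and cocoercivity give $2\langle q,d\rangle\ge\mu|d|^2+|q|^2/L_1$. Using also $2|\langle b,d\rangle|\le\frac\mu2|d|^2+\frac2\mu|b|^2$ and $s\le1/(6L_1)$, we get
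\[
\frac{|d^+|^2-|d|^2}s=-2\langle q+b,d\rangle+s|q+b|^2\le-\frac\mu2|d|^2-\frac{2}{3L_1}|q|^2+\frac7{3\mu}|b|^2 .
\]
Multiply by $10\tilde L^2/\mu$ and insert the bound on $b$:
\begin{equation}\label{d2}
\frac{10\tilde L^2(|d^+|^2-|d|^2)}{\mu\rho_2\eta}\le-5\tilde L^2|d|^2-\frac{6\tilde L^2}{\mu L_1}|q|^2+\tfrac32|e_y|^2+\tfrac14|u|^2 .
\end{equation}
Finally, $v=q+e_y/\lambda$ and \eqref{steps} give
\begin{equation}\label{d3}
\frac{C|z^+-z|^2}{\eta^2}=C\rho_2^2|v|^2+C\rho_1^2|u|^2\le\frac{6\tilde L^2}{\mu L_1}|q|^2+\tfrac12|e_y|^2+\tfrac14|u|^2 .
\end{equation}
Add \eqref{d1}, \eqref{d2} and \eqref{d3}.
\end{proof}

For a family $b=(b^{(k)})$ of random vectors, one per device, write
\[
\check b^{(k)}=b^{(k)}-\bar b,\qquad \|b\|^2=\frac1K\sum_k\E|b^{(k)}|^2=\|\bar b\|^2+\|\check b\|^2 .
\]
A single vector is regarded as a constant family. All such norms below are finite, by induction on $t$. Communication preserves averages, so $\bar z_{t+1}=\bar z_t-\eta_tR\bar w_t$. Put
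\[
e_t=\bar w_t-F(\bar z_t),\qquad P=\sum_{t<T}\|\bar z_{t+1}-\bar z_t\|^2/\eta_t .
\]
Summing Lemma~\ref{lem:descent} with weights $\eta_t$ and using $V\ge0$ yields
\begin{equation}\label{master}
\sum_{t<T}\eta_t\E\cM(\bar z_t)+CP\le V(z_0)+2\sum_{t<T}\eta_t\|e_t\|^2+4\Delta_Q^2\sum_{t<T}\eta_t .
\end{equation}

\subsection{The Disagreement Is Bounded by the Noise}
The definitions, \eqref{steps}, $\lambda\ge6$ and $\hat L^2\ge2L_1^2$ give
\begin{equation}\label{consts}
|R|=r,\qquad Cr^2=\frac1{12\kappa}\le\frac1{12},\qquad \ell=\rho_2\sqrt{\hat L^2/\lambda^2+L_1^2}\le\rho_2\hat L .
\end{equation}
Let $h_t^{(k)}=F(z_t^{(k)})$. Since $F$ is $\sqrt{D_0}$-Lipschitz and is the same on all devices,
\begin{equation}\label{lip}
\|\bar h_t-F(\bar z_t)\|^2+\|\check h_t\|^2=\|h_t-F(\bar z_t)\|^2\le D_0\|\check z_t\|^2 .
\end{equation}
Set $A_0=I$ and $w_{-1}=h_{-1}=0$. For $t\ge1$, set $A_t=\eta A$ in LocalBSGM and $A_t=\eta_{t-1}^2A$ in LocalBSGVRM. Splitting each update into its conditional mean and a noise term $n_t$ gives
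\begin{equation}\label{rec}
w_t=(I-A_t)w_{t-1}+n_t+
\begin{cases}A_th_t&\text{(LocalBSGM)},\\ h_t-(I-A_t)h_{t-1}&\text{(LocalBSGVRM)},\end{cases}
\end{equation}
with $\bar w_{t-1}$ in place of $w_{t-1}$ when $p$ divides $t$. Given the past, the $n_t^{(k)}$ are centered and independent. So $n_t$ is orthogonal to everything determined by earlier samples, and $\|\bar n_t\|^2=\|n_t\|^2/K$. Both facts hold separately in the $x$-block and the $y$-block.

Let $I_j=\{t<T: jp\le t<(j+1)p\}$ be the $j$-th round, and put
\[
U_j=\max_{t\in I_j}\|\check w_t\|,\qquad U_{-1}=0,\qquad \Xi=\sum_{t<T}\|n_t\|^2 .
\]

\begin{lemma}\label{lem:drift}
Under the hypotheses of Theorem~\ref{thm:ma} or Theorem~\ref{thm:vr}, the corresponding algorithm satisfies
\[
\sum_jU_j^2\le2\,\Xi,\qquad D_0\sum_{t<T}\|\check z_t\|^2\le\ell^2p^3\eta_0^2\,\Xi .
\]
\end{lemma}
\begin{proof}
Let $t\in I_j$ and $\tau=jp$. Since $\check z_\tau=0$, the parameter update and \eqref{lip} give
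\begin{equation}\label{zdrift}
\|\check z_t\|\le(t-\tau)\eta_\tau rU_j,\qquad \|\check h_t\|\le p\eta_0\ell\,U_j .
\end{equation}
Let $\Pi_{t,s}=\prod_{i=s+1}^t(I-A_i)$, a deterministic matrix of norm at most one. The momentum entering the round is common to all devices, so solving \eqref{rec} gives
\begin{equation}\label{solve}
\check w_t=\sum_{s=\tau}^t\Pi_{t,s}\check n_s+
\begin{cases}\sum_{s=\tau+1}^t\Pi_{t,s}\,\eta A\,\check h_s&\text{(LocalBSGM)},\\[2pt]
\check h_t-\Pi_{t,\tau-1}\check h_{\tau-1}&\text{(LocalBSGVRM)}.\end{cases}
\end{equation}
The first case uses $\check h_\tau=0$, and in the second the sum has telescoped. The noise terms are orthogonal. By \eqref{zdrift}, the remainder has norm at most $p^2\eta^2a\ell\,U_j$ in the first case and $p\eta_0\ell(U_j+U_{j-1})$ in the second. In both cases the hypotheses and \eqref{consts} give
\[
U_j\le\Big(\sum_{s\in I_j}\|n_s\|^2\Big)^{1/2}+\frac{U_j+U_{j-1}}8 .
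\]
Taking Euclidean norms over $j$ yields $\frac34(\sum_jU_j^2)^{1/2}\le\Xi^{1/2}$, which proves the first claim. The second follows from \eqref{zdrift} and $\sum_{i<p}i^2\le p^3/3$.
\end{proof}
Under the other reading of the communication step, $\check w_\tau=0$ for $\tau>0$. The noise sum in \eqref{solve} then starts at $\tau+1$ and the term $\check h_{\tau-1}$ is absent. Nothing else changes.

\subsection{Proof of Theorem~\ref{thm:ma}}
Averaging \eqref{rec} gives $e_0=\bar n_0$ and $e_t=(I-\eta A)e_{t-1}+\eta Ab_t+\bar n_t$ for $t\ge1$, where
\[
b_t=\bar h_t-F(\bar z_t)+(I-\eta A)(\eta A)^{-1}\big(F(\bar z_{t-1})-F(\bar z_t)\big).
\]
By \eqref{lip}, $\|b_t\|^2\le2D_0\|\check z_t\|^2+2D_{-2}\|\bar z_t-\bar z_{t-1}\|^2/\eta^2$. In the $x$-block, orthogonality and convexity give
\[
\|e_t\|^2\le(1-\alpha\eta)\|e_{t-1}\|^2+\alpha\eta\|b_t\|^2+\|n_t\|^2/K,
\]
and the same holds in the $y$-block with $\beta$. Sum over $t$, divide by $\alpha$ or $\beta$, add the blocks, and apply Lemma~\ref{lem:drift}:
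\[
\eta\sum_{t<T}\|e_t\|^2\le2D_{-2}P+2\ell^2p^3\eta^3\,\Xi+\frac1K\sum_{t<T}\|A^{-1/2}n_t\|^2 .
\]
Here $n_t=A_t(F(z_t;\omega_t)-h_t)$. So $\Xi\le S_0+T\eta^2S_2$, and the last sum is at most $S_{-1}+T\eta^2S_1$. Substitute into \eqref{master}, where $P$ drops out because $4D_{-2}\le C$:
\[
\cE_T\le\frac{V(z_0)+2S_{-1}/K+4\ell^2p^3\eta^3S_0}{\eta T}+\frac{2\eta S_1}K+4\Delta_Q^2+4\ell^2p^3\eta^4S_2 .
\]
Finally, $\ell^2\le a^2r^2D_{-2}\le a^2$ by \eqref{consts}, and $S_0\le aS_{-1}$. Hence $4\ell^2p^3\eta^3S_0\le4(p^2\eta^2a\ell)^{3/2}S_{-1}\le S_{-1}$, which gives \eqref{bound1}. \qed

\subsection{Proof of Theorem~\ref{thm:vr}}
Put $\eta_{-1}=\eta_0$ and
\[
N=\frac1K\sum_{t=0}^{T}\frac{\|A^{-1/2}n_t\|^2}{\eta_{t-1}},\qquad
N_0=\frac{S_{-1}}{KB\eta_0}+\frac{2S_1}K\sum_{t<T}\eta_t^3 .
\]
Since $\Xi\le aK\eta_0N$, condition \eqref{vrcond} gives $p^2\eta_0\Xi\le N/4$. By \eqref{master}, it suffices to prove
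\begin{equation}\label{goal}
2\sum_{t<T}\eta_t\|e_t\|^2\ \le\ \tfrac74N\ \le\ 2N_0+CP .
\end{equation}

\emph{First inequality.} Let $m_t=\bar w_t-\bar h_t$. By \eqref{rec}, $m_0=\bar n_0$ and $m_{t+1}=(I-\eta_t^2A)m_t+\bar n_{t+1}$. As $\alpha\eta_t^2\le\frac14$, we have $(1-\alpha\eta_t^2)^2\le1-\frac74\alpha\eta_t^2$. In the $x$-block, orthogonality and the last condition in \eqref{vrcond} therefore give
\[
\frac{\|m_{t+1}\|^2}{\eta_t}\le\frac{\|m_t\|^2}{\eta_{t-1}}-\frac32\alpha\eta_t\|m_t\|^2+\frac{\|n_{t+1}\|^2}{K\eta_t},
\]
and likewise in the $y$-block with $\beta$. Summing over $t$, dividing by $\alpha$ or $\beta$ and adding the blocks gives $\sum_{t<T}\eta_t\|m_t\|^2\le\frac23N$. By \eqref{lip}, $\|e_t\|^2\le\frac98\|m_t\|^2+9D_0\|\check z_t\|^2$. Lemma~\ref{lem:drift} now yields
\[
2\sum_{t<T}\eta_t\|e_t\|^2\le\tfrac32N+18(p\eta_0\ell)^2\,p\eta_0\Xi\le\tfrac74N .
\]

\emph{Second inequality.} With $\delta(z)=F(z;\omega_{t+1})-F(z)$, we have $n_{t+1}=\eta_t^2A\,\delta(z_t)+\delta(z_{t+1})-\delta(z_t)$. Centering does not increase a second moment, so
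\[
\|A^{-1/2}n_{t+1}\|^2\le2\eta_t^4S_1+2D_{-1}\|z_{t+1}-z_t\|^2 .
\]
Also $\|A^{-1/2}n_0\|^2\le S_{-1}/B$. Since $4D_{-1}\le KC$, we obtain
\[
2N\le2N_0+CP+CP',\qquad P'=\sum_{t<T}\|\check z_{t+1}-\check z_t\|^2/\eta_t .
\]
In the round starting at $\tau=jp$, the sequence $\check z$ makes at most $p-1$ local steps, each of norm at most $\eta_\tau rU_j$. It then jumps to zero, by at most $(p-1)\eta_\tau rU_j$. The squares of these increments add up to at most $p^2\eta_\tau^2r^2U_j^2$. Within the round, \eqref{vrcond} gives $\eta_\tau/\eta_t\le1+pa\eta_0^2/4\le2$. By Lemma~\ref{lem:drift} and \eqref{consts},
\[
CP'\le2Cr^2p^2\eta_0\sum_jU_j^2\le p^2\eta_0\Xi\le N/4 .
\]
This proves \eqref{goal}. \qed

\subsection{Proofs of the Corollaries}
The choice of $Q$ gives $\Delta_Q\le\kappa L_0/(KT)$. In Corollaries~\ref{cor:ma} and \ref{cor:fixed} we have $p\eta\le c$, and $D_{-2}$ and $D_{-1}/K$, respectively, are constants. So the hypotheses hold for small $\rho_2,\rho_1,c$, and the rates follow by substitution.

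For Corollary~\ref{cor:decay}, note that $\eta_0=1/(200p\hat L)$ and $\hat L^2\le\alpha K\le\frac43\hat L^2$. With $\rho_2\le10$, this gives \eqref{steps} and the first two conditions in \eqref{vrcond}. The third holds because
\[
0\le\eta_t^{-1}-\eta_{t-1}^{-1}\le\eta_t^2(\eta_t^{-3}-\eta_{t-1}^{-3})\le\eta_t^2\hat L^3/K^2\le\alpha\eta_t/200 .
\]
Multiplying the first two bounds on $\rho_2$ gives $C\ge1400\tilde L^2/\mu^2$, while $D_{-1}/K\le1+\lambda^2/2\le19\tilde L^2/\mu^2$. So Theorem~\ref{thm:vr} applies. Divide \eqref{bound2} by $T\eta_{T-1}$ and use
\[
\frac1{T\eta_{T-1}}\le\hat L\Gamma,\qquad
\sum_{t<T}\eta_t^3\le\frac{K^2\log(T+1)}{\hat L^3},\qquad
\sum_{t<T}\frac{\eta_t}{\eta_{T-1}}\le\sum_{i=1}^T\Big(\frac Ti\Big)^{1/3}\le\frac{3T}2 .
\]
This gives \eqref{bounddecay}. \qed

\section{Comparison with Gao's Statements}\label{app:compare}
This appendix is not needed for the proofs above. Write $\Lambda=\tilde L/\mu$, so that $\lambda^2=36\Lambda^2$.

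\subsection{Hypotheses and Constants}
\paragraph{Theorem 1 of \cite{gao}.}
Its hypotheses include the first inequality of \eqref{steps}, $\eta<\min\{1,1/a\}$, and
\[
\rho_2\le\min\Big\{\frac1{6L_1},\frac{6\tilde L^2}{\mu X}\Big\},\qquad
p^2\eta^2\sqrt{(\alpha^2+\beta^2)(\rho_1^2+\rho_2^2)}\,\hat L<\frac19,
\]
where $X=4\hat L^2/\alpha^2+400\Lambda^2L_1^2/(3\beta^2)\ge3D_{-2}$. Multiplying the two bounds on $\rho_2$ gives $C\ge3X$, so Theorem~\ref{thm:ma} applies. The last term of \eqref{bound1} is at most
\[
p^3\eta^4\rho_2^2\,(4\hat L^2+144\Lambda^2L_1^2)(\alpha^2G^2+\beta^2\sigma^2),
\]
and Gao's bound contains $48p^4\eta^4(\rho_1^2+\rho_2^2)(2\hat L^2+\frac{500}3\Lambda^2L_1^2)(\alpha^2G^2+\beta^2\sigma^2)$, which is larger.

\paragraph{Theorem 2 of \cite{gao}.}
Its hypotheses include $aK\le\hat L^2$, $p\eta\hat L\le1/200$, and
\[
\rho_1\le\frac{\mu^2\rho_2}{20L_1\tilde L},\qquad
\rho_2\le\min\Big\{\frac1{6L_1},\frac{15\tilde L^2}{\mu X},10\Big\},
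\]
with a number $X\ge16\hat L^2/(\alpha K)+2000\Lambda^2L_1^2/(3\beta K)\ge16D_{-1}/K$. These give \eqref{steps}, \eqref{vrcond} and $C\ge\frac65X$. So \eqref{boundfixed} holds.

\paragraph{Theorem 3 of \cite{gao}.}
We read its condition $\rho_1\le\mu^2\rho_2/(60L_1^2)$ as $\rho_1\le\mu^2\rho_2/(60L_1\tilde L)$. Its parameters then satisfy Corollary~\ref{cor:decay}. Its learning rate has the further cap $1/(2\rho_1L_\Phi)$, which is inactive since $\rho_1\eta_tL_\Phi\le1/50$. Its coefficient of $\Delta_Q^2$ is $4(1+200^3K^2p^3/T)\log(T+1)$, which exceeds $6$ for every $T\ge1$.

\medskip
Table~\ref{tab:consts} compares the other coefficients. The term $4\Delta_Q^2$ is the same in the first two theorems, and the remaining terms of Gao's bounds are nonnegative.

\begin{table}[h]
\centering
\begin{tabular}{l|cc|cc|cc}
\toprule
&\multicolumn{2}{c|}{Initial point}&\multicolumn{2}{c|}{Initial noise}&\multicolumn{2}{c}{Later noise}\\
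&$\Phi(x_0)-\Phi_*$&$|y_0-y^*(x_0)|^2$&$G^2$&$\Lambda^2\sigma^2$&$G^2$&$\Lambda^2\sigma^2$\\
\midrule
Theorem 1 of \cite{gao}&2&20&4&$500/3$&$4^\dagger$&$500/3$\\
Bound \eqref{bound1}&2&10&3&108&2&72\\
\midrule
Theorem 2 of \cite{gao}&2&10&2&$250/3$&8&$1000/3$\\
Bound \eqref{boundfixed}&2&10&2&72&4&144\\
\midrule
Theorem 3 of \cite{gao}&2&20&800&$200000/3$&$32^\dagger$&$4000/3$\\
Bound \eqref{bounddecay}&2&10&400&14400&6&216\\
\bottomrule
\end{tabular}
\caption{Numerical coefficients in the first three terms of our bounds and in the matching terms of \cite{gao}. Within each pair of rows, all other factors agree. Entries marked $\dagger$ are printed in \cite{gao} with $\sigma^2$ in place of $G^2$.}
\label{tab:consts}
\end{table}

\subsection{Why the Printed Theorems 1 and 3 Need Correction}
\paragraph{The variance term.}
If $\sigma^2$ also bounds the variance of $\hg$, we may replace $G$ by $\min\{G,\sigma\}$, and the entries marked $\dagger$ hold as printed. Assumption~\ref{a3} does not imply this, and without it Theorem 1 of \cite{gao} fails.

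Take $K=1$, $g=y^2/2$ and $f(z;\xi)=\sqrt{1+x^2}+\xi x$, with $\xi$ a uniform random sign. Then $\sigma=0$ and $\mu=L_1=1$. Take $\alpha=\beta=Q=1$, $p=2$ and $\theta=1-\eta$, with $\rho_1,\rho_2$ small and fixed. The printed bound gives $\limsup_T\cE_T=O(\eta^2)$ as $\eta\to0$. For $n=\lceil1/\eta\rceil$, the updates give
\[
x_t-x_{t+n}=\sum_sc_{t,s}\Phi'(x_s)+\sum_sc_{t,s}\xi_s .
\]
The weights are deterministic and nonnegative, with sum $\rho_1\eta n=O(1)$. They depend only on $t-s$, except for a geometrically decaying weight at $s=0$, and they are of order $\eta$ for $t<s\le t+n/2$. Choose $t$ uniformly below a large $T$. The printed bound makes $x_t$, $x_{t+n}$ and the first sum $O(\eta)$ in probability. By the Paley--Zygmund inequality, the second sum has size at least of order $\sqrt\eta$ with probability bounded below. This is a contradiction for small $\eta$.

\paragraph{The ratio of the learning rates.}
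Theorem 3 of \cite{gao} fails under its printed condition on $\rho_1$, even without noise. Let $\psi$ be smooth, compactly supported and equal to $1$ near the origin. Take $K=1$, $p=B=2$, $z_0=(1,1)$ and
\[
g=\tfrac12(y-x)^2\big(1-\gamma x\psi(x,y)\big),\qquad f=\sqrt{1+x^2}+\frac{3000}\gamma(y-x).
\]
For small fixed $\gamma>0$, the assumptions hold with $\mu=1/2$ and $L_1=3$. Here $y^*(x)=x$ and $\Phi(x)=\sqrt{1+x^2}$. The printed conditions allow $\rho_1=\rho_2/2160$ with $\rho_2$ small and fixed. With $J$ as in the proof of Lemma~\ref{lem:oracle}, the algorithm becomes
\[
z_{t+1}=z_t+\eta_t\big(W(z_t)+O(\Delta_Q)\big),\qquad W=-(\rho_1J,\ \rho_2\nabla_yg).
\]
Near the origin, $J=\Phi'(x)+3000(y-x)/(1-\gamma x)$. So $W(0)=0$, and the Jacobian of $W$ at $0$ has determinant $\rho_1\rho_2>0$ and trace $2999\rho_1-\rho_2>0$. Its eigenvalues therefore have positive real parts. Hence there are an inner product, with norm $|\cdot|_*$, and a small $\varrho>0$ such that $\langle z,W(z)\rangle_*>0$ whenever $\varrho\le|z|_*\le2\varrho$.

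Fix $\theta$, let $Q=\lceil\log^2T\rceil$, and let $T\to\infty$. Then $\Delta_Q\to0$ and $\eta_t\le1/(400\hat L)\to0$. For large $T$, every step from this annulus increases $|z|_*$. Since $W$ is Lipschitz, no step from $|z|_*\ge2\varrho$ reaches $|z|_*<\varrho$. Thus $|z_t|_*\ge\varrho$ for all $t$, and $\cE_T$ is bounded away from zero. The printed bound tends to zero, because $\hat L$ and $G$ grow only polynomially in $Q$.

\end{document}
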